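\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\reach}{\textsc{NNReach}\xspace}
\newcommand{\maxcut}{\textsc{MaxCut}\xspace}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Dist}{\mathcal{D}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\peak}{peak}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\title{Reachability Is NP-Hard for Almost All of the Simplest Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reachability Is NP-Hard for Almost All of the Simplest Networks}
\institute{}
\maketitle

\begin{abstract}
Reachability is known to be NP-complete for neural networks with one hidden layer, and for deeper ones whose weights and biases take three values. We determine its complexity for every set of admissible values and every output dimension, under specifications that bound single variables. Apart from an easy monotone case it is NP-complete, already for two values, one hidden layer and no input constraint. This answers a question of S\"alzer and Lange. We then show that the network need not be constructed at all. In each of the hard cases, all but a stretched-exponentially small fraction of the networks with one hidden layer are hard individually: a deterministic reduction from \maxcut leaves the network untouched and writes only the specifications. For weights of mean zero this extends to deep networks with narrowing layers.
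\end{abstract}

\section{Introduction}

Neural networks (NN) are used in systems whose failure is costly, and this has created a demand for proofs of their correct behaviour. The basic task behind such proofs is the reachability problem \reach. It asks whether an NN maps some input satisfying one given specification to an output satisfying another. If the second specification describes an error, then a negative answer certifies that the error does not occur.

NP-completeness of \reach goes back to Katz et al.\ \cite{Katz17}. S\"alzer and Lange \cite{SL21,SL22} corrected the proof and looked for the simplest NN to which it applies. For \emph{simple} specifications, which only bound single variables, they obtained NP-hardness with one hidden layer and one output. A separate construction, with eight layers and many outputs, uses only the weights and biases $-c$, $0$ and $d$, for any $c,d>0$. They removed the value $0$ when $c=d$, at the price of non-simple specifications, and asked whether one arbitrary negative and one arbitrary positive value suffice \cite{SL21}. Later work has added further restrictions. Positivity is NP-complete for one hidden layer \cite{FGS25} and W[1]-hard in the input dimension \cite{FGHS26}, and reachability is NP-complete for deep NN of width four \cite{BCCW26}. Soltanalian \cite{Sol26} showed that hardness survives random noise on the parameters.

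All of these results start from a network that was designed to be hard. They are compatible with an efficient algorithm that handles every specification on nearly every network. We exclude this possibility under standard assumptions, and we do so for the smallest possible sets of parameters.

In Sec.~\ref{sec:two} we classify all sets $P$ of weights and biases under simple specifications. The problem is polynomial if $P$ is a singleton, or if there is one output and $P$ does not contain both signs. In all other cases it is NP-complete, even with one hidden layer, two values from $P$ and no input constraint (Thm.~\ref{thm:dichotomy}). This answers the question above and contains the three lower bounds from \cite{SL21} just mentioned.

Sec.~\ref{sec:random} contains the main result (Thm.~\ref{thm:main}). In any of the hard cases, take $n$ inputs and one hidden layer of $k$ nodes, and draw all parameters independently from a fixed distribution with finite support $P$. Let $s=\lfloor\min(n,k)^{1/50}\rfloor$. With probability $1-2^{-\Omega(s)}$, every \maxcut instance with up to $\Omega(s)$ vertices can be turned, in deterministic polynomial time, into an equivalent pair of simple specifications \emph{for this one network}. In particular, almost every NN of such a shape with parameters in $\{-c,d\}$ and one output is hard. Consequently, no efficient algorithm handles even an inverse polynomial fraction of these networks, unless $\mathrm{NP}=\mathrm{RP}$. We also give a version for deep NN (Thm.~\ref{thm:deep}).

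The proof begins with a known idea: inputs that are fixed by the specification act as biases. This occurs in \cite{SL21}. Englert and Lazi\'c \cite{EL22} use it to switch off nodes and thereby repurpose a random NN, provided that $k\le n$. Williams et al.\ \cite{Wil24} show that random NN with adjustable biases are universal approximators. We need two further ingredients. One is a choice of biases that encodes a graph in polynomially many random nodes. The other is a way to neutralise the remaining nodes when they far outnumber the inputs. That most networks are hard to \emph{learn} was shown by Daniely and Vardi \cite{DV20}.

Sec.~\ref{sec:conclusion} discusses the limits of these results.

\section{Preliminaries}

We use the model of \cite{SL21}.

\begin{definition}
A \emph{neural network} $N$ consists of an input layer, some hidden layers and an output layer. Each node outside the input layer has a rational \emph{bias} and a rational \emph{weight} for every node of the preceding layer. Its \emph{pre-activation} is the bias plus the weighted sum of the outputs of that layer. An output node returns its pre-activation. A hidden node applies either the identity or $\ReLU(z)=\max(0,z)$ to it.
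\end{definition}

In particular, a missing edge counts as a weight $0$. A ReLU node is \emph{active} if its pre-activation is positive.

\begin{definition}
A \emph{specification} is a conjunction of non-strict linear inequalities with rational coefficients. It is \emph{simple} if each of them contains one variable only. The empty conjunction is $\top$. The problem \reach asks, given $(N,\varphi_{\mathrm{in}},\varphi_{\mathrm{out}})$, whether some real vector $x$ satisfies $\varphi_{\mathrm{in}}(x)$ and $\varphi_{\mathrm{out}}(N(x))$.
\end{definition}

For $\emptyset\ne P\subseteq\Rat$ let $\mathcal{C}_m(P)$ be the class of instances with simple specifications, $m$ outputs, and all weights and biases in $P$. It is known that \reach is in NP and that positive instances have solutions of polynomial size \cite[Thm.~3.3, Cor.~3.4]{SL22}.

We reduce from two NP-complete problems. \maxcut asks whether a graph has a cut with at least $\theta$ edges \cite{GJS76}. In \emph{correlation clustering} \cite{BBC04} we are given an integer $\theta$ and signs $\omega_{ij}\in\{-1,1\}$ for $1\le i<j\le n$. The value of a partition of $\{1,\dots,n\}$ is the sum of $\omega_{ij}$ over the pairs it separates. The question is whether the largest value $\opt(\omega)$ is at least $\theta$.

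We write $\|\cdot\|$ for the Euclidean norm and $\mathbf{1}$ for the all-ones vector. Hoeffding's inequality \cite{Hoe63} states that a sum of independent random variables $X_j$ with $|X_j|\le\alpha_j$ deviates from its mean by $\delta$ or more with probability at most $2\exp(-\delta^2/(2\sum_j\alpha_j^2))$. We need two more standard facts, the first of which follows an argument of Odlyzko \cite{Odl88}.

\begin{lemma}\label{lem:prob}
Let $w_1,w_2,\dots$ be independent samples from a finitely supported distribution $\Dist$ on $\Real$ whose largest point probability is $\rho<1$.
\begin{enumerate}
\item If $f_1,\dots,f_h$ span a real vector space $V$ and $V'\subseteq V$ is a subspace, then $\Pr[\sum_i w_if_i\in V']\le\rho^{\dim V-\dim V'}$.
\item If $\Dist$ has mean $0$, then there is $C\ge1$, depending only on $\Dist$, such that for every unit vector $g$ the sum $Z=\sum_i g_iw_i$ lies in each of $[2/C,C]$ and $[-C,-2/C]$ with probability at least $2/C$.
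\end{enumerate}
\end{lemma}
\begin{proof}
(1) Choose $\dim V-\dim V'$ of the $f_i$ that are linearly independent modulo $V'$, and condition on the coefficients of the others. At most one choice of the remaining coefficients puts the sum into $V'$.

(2) Let $\sigma^2$ be the variance of $\Dist$ and let $|w_i|\le B$. Then $\Ex Z^2=\sigma^2$ and $\Ex Z^4\le3B^4$. H\"older's inequality gives $\Ex\max(Z,0)=\frac12\Ex|Z|\ge\sigma^3/(4B^2)$. On the other hand,
\[
\Ex\max(Z,0)\le 2/C+\sigma^2/C+\sigma\Pr[2/C\le Z\le C]^{1/2}.
\]
For large $C$ this yields the claim for the first interval. For the second, replace $g$ by $-g$. \qed
\end{proof}

\section{Two Parameter Values Suffice for NP-Completeness}
\label{sec:two}

\subsection{The Polynomial Cases}

We say that $P$ \emph{has both signs} if it contains a negative and a positive number.

\begin{lemma}\label{lem:easy}
If $|P|=1$, or if $m=1$ and $P$ does not have both signs, then \reach on $\mathcal{C}_m(P)$ is decidable in polynomial time.
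\end{lemma}
\begin{proof}
If $|P|=1$ then all outputs coincide, so it suffices to treat the second case. By the bound on the size of solutions we may assume that $\varphi_{\mathrm{in}}$ describes a bounded box. If it is empty we reject. Otherwise let $l$ and $u$ be its least and greatest point in the componentwise order. Each layer preserves or reverses this order. By continuity, the image of the box is the interval between $N(l)$ and $N(u)$. We check whether it meets the interval given by $\varphi_{\mathrm{out}}$. \qed
\end{proof}

\subsection{NP-Hardness}

Without the weight $0$, every hidden node reads every input. We will collect the unwanted contributions in one variable $t$ that is shared by all nodes. What remains are weights and biases in $\{0,1\}$. These suffice for the gadgets
\[
\clip(z)=\ReLU(z+1)-\ReLU(z),\qquad \peak(z)=\ReLU(z+1)-2\ReLU(z)-1 .
\]
Let $\Delta(z)=\min(|z|,1)$. Inspecting the linear pieces shows that $\peak(0)=0$ and
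\begin{equation}\label{eq:gadgets}
\begin{gathered}
\peak(z)\le-\Delta(z),\qquad 2-\clip(z)-\clip(-z)=\Delta(z),\\
|\clip(z+z')-\clip(z)|\le\Delta(z').
\end{gathered}
\end{equation}
Given signs $\omega_{ij}$, define a function of real variables $t,x_1,\dots,x_n,\bar x_1,\dots,\bar x_n$ by
\begin{align*}
F={}&n\sum_i\peak(t+x_i+\bar x_i)\\
&+\sum_{i<j}\omega_{ij}\bigl(2-\clip(t+x_i+\bar x_j)-\clip(t+x_j+\bar x_i)\bigr).
\end{align*}

\begin{lemma}\label{lem:F}
The maximum of $F$ is $\opt(\omega)$. It is attained at a point with $t=0$ and $x_i=-\bar x_i\in\{1,\dots,n\}$ for all $i$.
\end{lemma}
\begin{proof}
Put $z_j=t+x_j+\bar x_j$, so that $t+x_i+\bar x_j=x_i-x_j+z_j$. Each $z_j$ occurs in $n-1$ of the $\clip$ terms. By \eqref{eq:gadgets}, deleting it changes each of them by at most $\Delta(z_j)$, whereas $n\peak(z_j)\le-n\Delta(z_j)$. Hence
\[
F\le\sum_{i<j}\omega_{ij}\Delta(x_i-x_j),
\]
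with equality if all $z_j$ vanish. For $r$ uniform in $[0,1)$, partition the indices according to $\lfloor x_i+r\rfloor$. This separates $i$ and $j$ with probability $\Delta(x_i-x_j)$. So the right-hand side is the expected value of a partition, and $F\le\opt(\omega)$. For equality let $t=0$ and let $x_i=-\bar x_i$ be the number of the class of $i$ in an optimal partition. \qed
\end{proof}

It remains to compute $F$ with two given values.

\begin{theorem}\label{thm:dichotomy}
Let $\emptyset\ne P\subseteq\Rat$ and $m\ge1$. In the cases of Lem.~\ref{lem:easy}, \reach on $\mathcal{C}_m(P)$ is in P. In all other cases it is NP-complete, even for $\varphi_{\mathrm{in}}=\top$ and NN with a single hidden layer of ReLU nodes that use only two values from $P$.
\end{theorem}
\begin{proof}
Only hardness is left to show. Choose $a<b$ in $P$, with $a<0<b$ if possible, and let $e\in\{a,b\}$ be non-zero. By repeating terms we can write
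\[
F=F_0+\sum_l\kappa_l\ReLU\Bigl(t+\sum_{z\in A_l}z+\beta_l\Bigr)
\]
with a constant $F_0$ and $O(n^2)$ summands. Here $\kappa_l\in\{-1,1\}$, $\beta_l\in\{0,1\}$, and each $A_l$ is a set of variables among the $x_i,\bar x_i$.

The network has the inputs $x_i,\bar x_i$ and two more, $x_0$ and $x_*$. A hidden node \emph{of type} $(A,\beta)$ has weight $e$ on $x_0$, weight $b$ on the inputs in $A$, and weight $a$ on the others. Its bias is $b$ if $\beta=1$ and $a$ otherwise. It computes
\[
(b-a)\ReLU\Bigl(t+\sum_{z\in A}z+\beta\Bigr),\quad\text{where } t=\frac{ex_0+ax_*+a\sum_{i=1}^n(x_i+\bar x_i)+a}{b-a}.
\]
As $e\ne0$, we may use $t$ in place of $x_0$ as a coordinate of the input space. All output nodes get the bias $a$. Outputs not mentioned below are unconstrained and get the weight $a$ throughout.

Suppose first that $a<0<b$, and fix positive integers $p,q$ with $pa+qb=0$. If $\kappa_l=1$, use one node of type $(A_l,\beta_l)$ with output weight $b$. If $\kappa_l=-1$, use $p$ such nodes with output weight $a$ and $q-1$ with output weight $b$; these weights add up to $-b$. The output is $y=a+b(b-a)(F-F_0)$. By Lem.~\ref{lem:F}, $y\ge a+b(b-a)(\theta-F_0)$ is reachable iff $\opt(\omega)\ge\theta$.

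Otherwise $m\ge2$. Use one node of type $(A_l,\beta_l)$ for each $l$. Its weights towards the outputs $(y_1,y_2)$ are $(b,a)$ if $\kappa_l=1$ and $(a,b)$ if $\kappa_l=-1$. Add a node of type $(\{x_*\},0)$ with weights $(e,e)$. Then $y_1-y_2=(b-a)^2(F-F_0)$. Consider the points of the form given in Lem.~\ref{lem:F}, with $x_*=0$. There all hidden outputs lie in $[0,(b-a)n]$, so we can compute a number $H$ with $|y_2|\le H$ at all these points. Let
\[
\varphi_{\mathrm{out}}:\quad y_2=\sgn(e)H\ \land\ y_1\ge\sgn(e)H+(b-a)^2(\theta-F_0).
\]
Every solution has $F\ge\theta$. Conversely, if $\opt(\omega)\ge\theta$, start at the maximiser from Lem.~\ref{lem:F} and increase $x_*$ from $0$ while keeping $t=0$. This leaves $F$ unchanged and moves $y_2$ continuously towards $\sgn(e)\cdot\infty$. So $\varphi_{\mathrm{out}}$ is met at some point. \qed
\end{proof}

\section{NP-Hardness Holds for Almost All Networks}
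\label{sec:random}

The networks of Thm.~\ref{thm:dichotomy} are still tailored to the instance. From now on the reduction has no influence on the network.

Fix a distribution $\Dist$ with rational probabilities and finite support $P\subseteq\Rat$, where $|P|\ge2$. Let $\mu$ be its mean, $\sigma^2$ its variance, $\rho$ its largest point probability, and $B=\max_{c\in P}|c|$. A \emph{random NN} of shape $(n_0,\dots,n_{L+1})$ has layers of these sizes, ReLU nodes in all $L$ hidden layers, and weights and biases drawn independently from $\Dist$. For uniform $\Dist$, probabilities are just fractions of all such networks over $P$.

\begin{definition}
Let $\mathcal{A}$ be an algorithm that maps an NN $N$, a graph $G$ and an integer $\theta$ to a pair of simple specifications. We call $N$ \emph{$r$-universal} for $\mathcal{A}$ if, for all graphs $G$ with at most $r$ vertices and all $\theta$, the instance $(N,\mathcal{A}(N,G,\theta))$ of \reach is positive iff $G$ has a cut with at least $\theta$ edges.
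\end{definition}

Throughout, $s$ is a sufficiently large integer, implicit constants depend only on $\Dist$, and \emph{w.h.p.}\ means with probability $1-2^{-\Omega(s)}$. Our algorithms will toss coins at first; these are removed in the proof of Thm.~\ref{thm:main}. An algorithm that cannot carry out one of its steps returns an arbitrary answer.

\subsection{Encoding Graphs in the Biases}

Pad $G$ with isolated vertices so that its vertex set is $\{1,\dots,s\}$. Let $E$ be its edge set and
\[
Q_G(x)=-\sum_{\{i,i'\}\in E}x_ix_{i'} .
\]
This polynomial is multilinear, so its maximum on $[-1,1]^s$ is attained at a corner. The maximum is therefore twice the size of a largest cut, minus $|E|$.

We let $s$ inputs, called \emph{free}, range over $[-1,1]$. Consider a set $J$ of $M$ nodes of the first hidden layer. Node $j$ has a weight vector $a_j\in P^s$ on the free inputs and enters the output with a rational coefficient $v_j$. Assume for now that we may choose the biases. The plan is to give some nodes a random bias, which makes them quadratic on average, and to switch off the others.

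Let $C\ge1$ be a constant, chosen later. Call $J$ \emph{mixed} if at least $M/C$ of the $v_j$ lie in $[1/C,C]$ and at least $M/C$ lie in $[-C,-1/C]$. In this case let $J^+$ and $J^-$ consist of the first $h=\lceil M/C\rceil$ nodes of either kind, and put
\[
R=Bs,\qquad \Gamma=2B^2s^2,\qquad \lambda=\frac{h\sigma^4}{2C\Gamma R}=\Theta(M/s^3).
\]
Note that $|a_j\cdot x|\le R$ on $[-1,1]^s$ and $|Q_G(a_j-\mu\mathbf{1})|\le\Gamma$.

Every node gets two independent random \emph{labels} $r_j\in[0,1]$ and $t_j\in[-R,R]$, which do not depend on $G$. Each is obtained from $s$ coins, by cutting its interval into $2^s$ equal parts and taking a uniformly random right endpoint. Define
\[
\beta_j^G=\begin{cases}
t_j&\text{if } j\in J^+\cup J^-\text{ and } r_j\le \dfrac{Q_G(a_j-\mu\mathbf{1})}{C\Gamma v_j},\\
-R&\text{otherwise.}
\end{cases}
\]
A node with bias $-R$ outputs $0$ on all of $[-1,1]^s$.

\begin{definition}
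The set $J$ is \emph{programmable} if it is mixed and, for all graphs $G$ on $\{1,\dots,s\}$ and all $x\in[-1,1]^s$,
\[
\Bigl|\sum_{j\in J}v_j\ReLU(a_j\cdot x+\beta^G_j)-\lambda Q_G(x)\Bigr|\le\lambda/2 .
\]
\end{definition}

\begin{lemma}\label{lem:program}
Fix a mixed set $J$ with $M\ge s^{22}$, together with its coefficients $v_j$. If the entries of the $a_j$ are drawn from $\Dist$, independently of each other and of the labels, then $J$ is programmable with probability at least $1-2^{-s^{11}}$.
\end{lemma}
\begin{proof}
Fix $G$ and $x$. Write $q(a)=Q_G(a-\mu\mathbf{1})$ and $X_j=v_j\ReLU(a_j\cdot x+\beta_j^G)$. Only nodes in $J^+\cup J^-$ contribute. Suppose first that the labels are continuously uniform. For $|z|\le R$ we have $\Ex\ReLU(z+t_j)=(z+R)^2/(4R)$. Since $|q(a_j)/(C\Gamma v_j)|\le1$, we get
\[
\Ex[X_j\mid a_j]=\frac{(a_j\cdot x+R)^2}{4C\Gamma R}\cdot
\begin{cases}\max(q(a_j),0)&\text{if } j\in J^+,\\ \min(q(a_j),0)&\text{if } j\in J^-.\end{cases}
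\]
Let $a$ be distributed like the $a_j$. The coordinates of $\tilde a=a-\mu\mathbf{1}$ are independent with mean $0$. Hence $\Ex[\tilde a_i\tilde a_{i'}(a\cdot x+R)^2]=2\sigma^4x_ix_{i'}$ for $i\ne i'$, and
\[
\Ex\sum_jX_j=\frac{h}{4C\Gamma R}\,\Ex\bigl[q(a)(a\cdot x+R)^2\bigr]=\lambda Q_G(x).
\]
Returning to the discrete labels changes this mean by $O(Ms2^{-s})=o(\lambda)$.

The $X_j$ are independent and $|X_j|\le2CR$. By Hoeffding's inequality their sum deviates from its mean by more than $\lambda/4$ with probability $2^{-\Omega(M/s^8)}\le2^{-\Omega(s^{14})}$. Take a union bound over the at most $2^{s^2}$ graphs and the $(2s^5+1)^s$ points of the grid with spacing $s^{-5}$ in $[-1,1]^s$. Both $\sum_jX_j$ and $\lambda Q_G$ are $O(\lambda s^4)$-Lipschitz in the maximum norm. Passing from the grid to arbitrary $x$ thus costs only $o(\lambda)$. \qed
\end{proof}

The encoding tolerates a small linear disturbance.

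\begin{lemma}\label{lem:threshold}
Let $J$ be programmable, let $\|\ell\|_\infty\le M/s^5$, and put
\[
f(x)=\ell\cdot x+\sum_{j\in J}v_j\ReLU(a_j\cdot x+\beta_j^G),\qquad \eta=\lambda(2\theta-|E|-1).
\]
If $G$ has a cut with at least $\theta$ edges, then $f\ge\eta$ at every maximiser of $Q_G$ on $[-1,1]^s$. Otherwise $f<\eta$ on all of $[-1,1]^s$.
\end{lemma}
\begin{proof}
We have $|\ell\cdot x|\le M/s^4\le\lambda/4$, so $|f-\lambda Q_G|\le3\lambda/4$. The maximum of $Q_G$ is at least $2\theta-|E|$ in the first case and at most $2\theta-|E|-2$ in the second. \qed
\end{proof}

\subsection{Neutralising the Remaining Nodes}

Consider a random NN of shape $(n,k,m)$ with $n\ge s^{50}$ and $s^{50}\le k\le2^s$. If $P$ has both signs, let $y$ be its first output. Otherwise we assume $m\ge2$ and let $y=y_1-y_2$; note that $\mu\ne0$ in this case. Let $v_j$ be the coefficient of hidden node $j$ in $y$.

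The $v_j$ are independent and identically distributed, and take both signs with positive probability. So we can fix $C$ such that any given set of $M$ nodes is mixed with probability $1-2^{-\Omega(M)}$. By Lem.~\ref{lem:program}, any given set of at least $s^{22}$ nodes is then programmable with probability $1-O(2^{-s^{11}})$.

Fixed inputs can set at most $n$ biases independently, and $k$ may be much larger. We therefore push most nodes far into their active or inactive range. The active ones then add a linear function of the free inputs, which must be small enough for Lem.~\ref{lem:threshold}. For this purpose reserve $s^{47}$ further inputs, the \emph{anchor inputs}, and let $w_j$ be the weight vector of node $j$ on them. For a vector $p$ of values for these inputs put
\[
J(p)=\{j: w_j\cdot p=0\},\qquad \ell(p)=\sum_{j:\,w_j\cdot p>0}v_ja_j .
\]

\begin{definition}
A rational vector $p$ is an \emph{anchor} if $J(p)$ is programmable, $s^{22}\le|J(p)|\le s^{26}$, and $\|\ell(p)\|_\infty\le|J(p)|/s^5$.
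\end{definition}

The two algorithms below read only the $a_j$, $v_j$, $w_j$ and their coins. If the mean is not zero, all unwanted nodes can be made inactive.

\begin{lemma}\label{lem:anchor1}
Let $\mu\ne0$ and $K=s^{22}$. In polynomial time one can compute a vector $p$ which w.h.p.\ is an anchor, with $J(p)=\{1,\dots,K\}$ and $w_j\cdot p<0$ for all $j>K$.
\end{lemma}
\begin{proof}
Let $D=s^{47}=K^2s^3$. Put $f_0=\mathbf{1}$ and $f_j=w_j-\mu\mathbf{1}$ for $1\le j\le K$. The Gram matrix of these vectors has mean $D\cdot\mathrm{diag}(1,\sigma^2,\dots,\sigma^2)$. By Hoeffding's inequality, w.h.p.\ all its entries are within $D/(Ks)$ of their means. The error then has operator norm $O(D/s)$, so the least eigenvalue is $\Omega(D)$. Let $p$ be the solution of least norm of
\[
f_0\cdot p=-1/\mu,\qquad f_j\cdot p=1\quad(1\le j\le K).
\]
Then $w_j\cdot p=0$ for $j\le K$, and $\|p\|^2=O(K/D)=O(s^{-25})$.

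For $j>K$ the vector $w_j$ is independent of $p$, and $w_j\cdot p$ has mean $-1$. So $w_j\cdot p\ge0$ has probability $2^{-\Omega(s^{25})}$. As $k\le2^s$, w.h.p.\ this happens for no $j>K$, and then $\ell(p)=0$. Finally, the fixed set $\{1,\dots,K\}$ is programmable w.h.p. \qed
\end{proof}

For $\mu=0$ this method is not available. A typical $p$ activates a constant fraction of the nodes, and the entries of $\ell(p)$ then have order $\sqrt k$, which can be far too large. Instead we make the active nodes cancel each other. We decide their status in rounds, each of which corrects the error left by the previous one. The tool is rejection sampling \cite{vN51}, applied to the columns of the weight matrix.

\begin{lemma}\label{lem:anchor0}
Let $\mu=0$. In polynomial time, using at most $8s^{10}$ coins besides the labels, one can compute a vector $p$ which w.h.p.\ is an anchor.
\end{lemma}
\begin{proof}
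The vectors $u_j=v_ja_j$ are independent, with bounded entries, mean $0$ and covariance matrix $\sigma^4I$. Call a set $U$ of $M$ nodes \emph{regular} if
\begin{itemize}
\item $U$ is programmable,
\item $\|\sum_{j\in U}u_j\|_\infty\le M/s^5$, and
\item all eigenvalues of $A_U=\sum_{j\in U}u_ju_j^{\top}$ are at least $\sigma^4M/2$.
\end{itemize}
A fixed set with $M\ge s^{22}$ is regular with probability $1-O(2^{-s^{11}})$. For the last two conditions this is Hoeffding's inequality, applied to the entries of $A_U$ with deviation $M/s^2$ in the third.

\smallskip\noindent\emph{The rounds.}
Let $T=s^7$. We start with $p=0$ and perform rounds as long as $|J(p)|>s^{26}$, but at most $s^2$ of them. Each round owns $8T$ disjoint pairs of anchor inputs and selects $T$ of these. Let $p'$ have the entries $1$ and $-1$ on each selected pair and $0$ elsewhere. The round replaces $p$ by $(2BTd+1)p+p'$, where $d$ is a common denominator of $P$. Thus $p$ stays integral, and a non-zero $w_j\cdot p$ has absolute value at least $1/d$. Since $|w_j\cdot p'|\le2BT$, nodes outside $J(p)$ keep their sign.

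The vector $p$ is determined by the pairs selected so far, so it belongs to a fixed family of at most $2^{8s^9}$ vectors. For each member of this family, $J(p)$ depends only on the $w_j$, which are independent of the $a_j$, the $v_j$ and the labels. By a union bound, w.h.p.\ all these sets $J(p)$ with at least $s^{22}$ elements are regular.

With $U=J(p)$, $M=|U|$ and $g=\ell(p)+\frac12\sum_{j\in U}u_j$, we maintain
\begin{equation}\label{eq:inv}
M\ge s^{22}\qquad\text{and}\qquad\|g\|^2\le s^6M .
\end{equation}
Initially $M=k$ and w.h.p.\ $\|g\|_\infty\le\sqrt{sk}$, so \eqref{eq:inv} holds. Once $M\le s^{26}$, regularity and \eqref{eq:inv} give $\|\ell(p)\|_\infty\le s^3\sqrt M+M/(2s^5)\le M/s^5$, so $p$ is an anchor.

\smallskip\noindent\emph{Tilted sums.}
Let $\xi_1,\dots,\xi_T$ be independent, each the difference of two independent samples from $\Dist$. They are symmetric with variance $\tau^2=2\sigma^2$. Put $S=\sum_t\xi_t$, $\alpha=\Ex|S|$ and $\pi=\Pr[S=0]$. By Lem.~\ref{lem:prob} we have $\alpha=\Omega(\sqrt T)$ and $\pi\le\rho$. The rational number $\alpha$ can be computed by dynamic programming.

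Moreover $\pi=\sum_z\Pr[X=z]^2$, where $X$ is a sum of $T$ samples from $\Dist$. By Chebyshev's inequality, at least half of the mass of $X$ lies on $O(\sqrt T)$ multiples of $1/d$. By Cauchy--Schwarz, $\pi=\Omega(1/\sqrt T)$.

Let $c$ be a number with $T\tau^2c^2\le1$. The \emph{$c$-tilted} distribution of $\xi_t$ is obtained by multiplying the probability of each value $z$ by $1+cz$, which is positive for large $T$. Write $\prod_t(1+c\xi_t)=1+cS+Y$. Products over distinct subsets of the $\xi_t$ are orthogonal, so
\[
\Ex Y^2=(1+\tau^2c^2)^T-1-T\tau^2c^2\le(T\tau^2c^2)^2 .
\]
Hence, if all $\xi_t$ are $c$-tilted, then
\begin{equation}\label{eq:tilt}
|\Ex_c\sgn(S)-c\alpha|\le T\tau^2c^2,\qquad |{\Pr}_c[S=0]-\pi|\le T\tau^2c^2 .
\end{equation}

\smallskip\noindent\emph{The selection.}
Condition on the $a_j$, the $v_j$, the labels and all earlier rounds. Suppose that $U$ is regular, that \eqref{eq:inv} holds and that $M>s^{26}$. For $j\in U$ put $c_j=-\frac2\alpha u_j^{\top}A_U^{-1}g$. Then
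\begin{equation}\label{eq:c}
\frac\alpha2\sum_{j\in U}c_ju_j=-g,\qquad \sum_{j\in U}c_j^2=\frac4{\alpha^2}\,g^{\top}A_U^{-1}g=O(1/s).
\end{equation}
Also $Tc_j^2=O(s^7/M)=o(1)$, so \eqref{eq:tilt} applies to every $c_j$.

Each pair $(i,i')$ of the current round provides a fresh random vector $\zeta=(w_{ji}-w_{ji'})_{j\in U}$. Let $\phi(\zeta)=\prod_{j\in U}(1+c_j\zeta_j)$. Multiplying the distribution of $\zeta$ by $\phi$ gives a distribution $\nu$ under which the coordinates are independent and the $j$-th is $c_j$-tilted. \emph{Accept} the pair with probability $\min(\phi(\zeta),3)/3$, rounded down to $s$ binary digits. Select the first $T$ accepted pairs.

If $\phi(\zeta)>3$ then $\sum_jc_j\zeta_j>1$. Under $\nu$ this sum has mean $\tau^2\sum_jc_j^2=O(1/s)$. So Hoeffding's inequality and \eqref{eq:c} give $\nu[\phi>3]=2^{-\Omega(s)}$. Consequently, the measure $z\mapsto3\Pr[\zeta=z\text{ and the pair is accepted}]$ is bounded by $\nu$ and has total mass $1-2^{-\Omega(s)}$. A pair is therefore accepted with probability at least $1/4$, and w.h.p.\ at least $T$ of the $8T$ pairs are accepted. Given this, the selected vectors are independent, each within total variation distance $2^{-\Omega(s)}$ of $\nu$. At a cost of $T2^{-\Omega(s)}$ in probability we may treat them as samples from $\nu$.

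\smallskip\noindent\emph{The effect of a round.}
The numbers $z_j=w_j\cdot p'$ for $j\in U$ are now independent, and $z_j$ is distributed as $S$ under the $c_j$-tilt. The new values of $g$ and $M$ are
\[
g'=g+\tfrac12\sum_{j\in U}\sgn(z_j)u_j,\qquad M'=|\{j\in U:z_j=0\}|.
\]
By \eqref{eq:tilt} and \eqref{eq:c} we have $\|\Ex g'\|_\infty=O(T)$ and $|\Ex M'-\pi M|=O(T)$. As $T=o(\sqrt{sM})$, Hoeffding's inequality shows that w.h.p.
\[
\|g'\|_\infty\le2\sqrt{sM},\qquad |M'-\pi M|\le2\sqrt{sM}=o(\pi M).
\]
So $M'=\Omega(M/s^{3.5})$, which exceeds $s^{22}$, and $\|g'\|^2\le4s^2M=O(s^{5.5}M')$. This restores \eqref{eq:inv}. Moreover $M'\le\frac{1+\rho}2M$, so $O(\log k)=O(s)$ rounds suffice. A union bound over the rounds completes the proof. \qed
\end{proof}

\subsection{Neural Networks with One Hidden Layer}

We can now prove that almost every network is hard whenever Thm.~\ref{thm:dichotomy} provides hard networks at all.

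\begin{theorem}\label{thm:main}
Suppose that $P$ has both signs or that $m\ge2$. There are $\gamma>0$ and a deterministic polynomial-time algorithm $\mathcal{A}$ with the following property. Whenever $s=\lfloor\min(n,k)^{1/50}\rfloor$ is sufficiently large, a random NN of shape $(n,k,m)$ is $\gamma s$-universal for $\mathcal{A}$ with probability at least $1-2^{-\gamma s}$.
\end{theorem}
\begin{proof}
If $k>2^s$, then $\mathcal{A}$ has time to try all cuts and to return trivially true or false specifications. So let $k\le2^s$. Besides the free and the anchor inputs, reserve $s^{27}$ \emph{offset inputs} and $s^2$ \emph{coin inputs}.

The labels and Lem.~\ref{lem:anchor0} need at most $3sk$ coins. We extract them from $N$ by von Neumann's method \cite{vN51}. Group the $s^2k$ weights on the coin inputs into pairs. W.h.p.\ at least $3sk$ pairs consist of two different values. Comparing the two values in each such pair gives fair independent coins. The coin inputs will be fixed to $0$, so these weights play no other role.

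Compute an anchor $p$ by Lem.~\ref{lem:anchor1} or Lem.~\ref{lem:anchor0}, and let $J=J(p)$. Let $b_j$ be the bias of node $j$ and $o_j$ its weight vector on the offset inputs. The $o_j$ are independent of $J$. By Lem.~\ref{lem:prob}.1, those with $j\in J$ are linearly independent except with probability $s^{26}\rho^{s^{27}-s^{26}}$. None of the events so far depends on $G$ or $\theta$.

Given $G$, compute a vector $q$ with $o_j\cdot q+b_j=\beta_j^G$ for all $j\in J$. Then compute $\Lambda>0$ with $\Lambda|w_j\cdot p|>R+|o_j\cdot q+b_j|$ for all $j\notin J$. The simple specification $\varphi_{\mathrm{in}}$ restricts the free inputs $x$ to $[-1,1]^s$. It fixes the anchor inputs to $\Lambda p$, the offset inputs to $q$, and all others to $0$. Under $\varphi_{\mathrm{in}}$, a node $j\notin J$ is active iff $w_j\cdot p>0$. Hence
\[
y=y_0+\ell(p)\cdot x+\sum_{j\in J}v_j\ReLU(a_j\cdot x+\beta_j^G)
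\]
for a constant $y_0$ that we can compute. By Lem.~\ref{lem:threshold}, $y\ge y_0+\eta$ is reachable iff $G$ has a cut with at least $\theta$ edges. If $P$ has both signs, this inequality is a simple specification and we are done.

Otherwise $y=y_1-y_2$ and $\mu\ne0$. By Lem.~\ref{lem:anchor1}, $J=\{1,\dots,s^{22}\}$ and all other nodes are inactive. Let $\eta_2$ be the value of $y_2$ at $x=0$, and take
\[
\varphi_{\mathrm{out}}:\quad y_2=\eta_2\ \land\ y_1\ge\eta_2+y_0+\eta .
\]
This implies $y\ge y_0+\eta$, so a solution yields a large cut. For the converse we use the isolated vertices of $G$ to adjust $y_2$. Choose $\gamma\le|\mu|/(4B)$. By Hoeffding's inequality, w.h.p.\ all $j\in J$ satisfy
\[
\sgn(\mu)\sum_{\gamma s<i\le s}a_{ji}\ \ge\ |\mu|s/2\ >\ B\gamma s .
\]
Suppose that $G$ has a cut with at least $\theta$ edges. Take a maximiser $x$ of $Q_G$ and give all coordinates $i>\gamma s$ a common value $z\in[-1,1]$. These belong to isolated vertices, so $y\ge y_0+\eta$ holds for every $z$ by Lem.~\ref{lem:threshold}. For $z=\sgn(\mu)$ all $a_j\cdot x$ with $j\in J$ are positive, and for $z=-\sgn(\mu)$ all are negative. Since $P$ does not have both signs, $\eta_2$ lies between the two corresponding values of $y_2$. By continuity some $z$ gives $y_2=\eta_2$, and $\varphi_{\mathrm{out}}$ holds there.

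Decreasing $\gamma$ if necessary gives the stated probability. \qed
\end{proof}

S\"alzer and Lange \cite{SL21} considered it unlikely that a practically relevant class of NN has a polynomial reachability problem. Thm.~\ref{thm:main} shows that tractable classes are at least very rare.

\begin{corollary}
Let $\Dist$ and $m$ be as in Thm.~\ref{thm:main}. Let $\varepsilon>0$ and let $k(n)$ be computable in polynomial time with $n^{\varepsilon}\le k(n)\le n^{1/\varepsilon}$. Suppose that a polynomial-time algorithm solves \reach for all simple specifications on the NN of some class $\mathcal{K}$. Let $\pi_n$ be the probability that a random NN of shape $(n,k(n),m)$ lies in $\mathcal{K}$.
\begin{enumerate}
\item If $\pi_n\ge n^{-O(1)}$ for all large $n$, then $\mathrm{NP}=\mathrm{RP}$.
\item If $\pi_n\ge2^{-n^{\varepsilon/51}}$ for all large $n$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$. This holds even if the algorithm receives polynomially many bits of advice that depend on the network.
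\end{enumerate}
\end{corollary}
\begin{proof}
Given $r$, choose $n$ large enough, but polynomial in $r$, such that $\gamma s\ge r$. A random NN lies in $\mathcal{K}$ and is $r$-universal with probability at least $\pi_n-2^{-\gamma s}$. Any such network lets us decide \maxcut on all graphs with at most $r$ vertices in polynomial time.

In case (2) this probability is positive, and we hard-wire one such network together with its advice. In case (1), polynomially many samples contain one with probability at least $1/2$. Given a propositional formula, take $r$ large enough for the \maxcut instances that arise from its self-reduction. Use each sample, with a polynomial time limit, to search for a satisfying assignment, and accept only if one is found. \qed
\end{proof}

\subsection{Deep Neural Networks}

Further random layers do not help, at least if $\mu=0$ and the layers narrow. We keep the input in a small box on which these layers act as an affine function.

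\begin{theorem}\label{thm:deep}
Let $\mu=0$. There is a deterministic polynomial-time algorithm $\mathcal{A}$ with the following property. Let $n_0\ge3n_1$, $n_1\ge\dots\ge n_L$, $s=\lfloor n_L^{1/50}\rfloor$ and $2\le L\le\sqrt s$. Then a random NN of shape $(n_0,\dots,n_L,1)$ is $s$-universal for $\mathcal{A}$ with probability $1-2^{-\Omega(s)}$.
\end{theorem}
\begin{proof}
We may assume $n_1\le\rho^{-s/4}$, since otherwise $\mathcal{A}$ can try all cuts. Take $C$ from Lem.~\ref{lem:prob}.2. Regard the outputs of the first $s$ nodes of layer $1$ as variables $z_1,\dots,z_s$. Let $J$ consist of the other nodes of this layer, and set their outputs to $0$ for now.

We assign an affine \emph{form} in $z$ to nodes, layer by layer. In layer $1$, exactly the first $s$ nodes are \emph{live}, with forms $z_1,\dots,z_s$. The form of a later node is its bias plus the weighted sum of the forms of the live nodes in the preceding layer. The node is live if its linear part has a non-zero coefficient and the first such coefficient is positive. Let $V_l$ be the span of the linear parts of the live nodes in layer $l$, so that $\dim V_1=s$.

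Condition on the layers up to $l$, and suppose $V_l\ne\{0\}$. The linear parts in layer $l+1$ are independent random combinations of fixed vectors spanning $V_l$. Apply Lem.~\ref{lem:prob}.2 to the first coordinate on which $V_l$ does not vanish. It shows that each node is live with probability at least $2/C$. Fix a constant $d$ with $\rho^d\le1/C$ and expose the nodes one at a time. As long as the live ones span a space of dimension at most $\dim V_l-d$, the next node enlarges it with probability at least $1/C$, by Lem.~\ref{lem:prob}.1. Hidden layers have at least $s^{50}$ nodes, so w.h.p.\ $\dim V_l\ge s-dL\ge s/2$ for all $l\le L$.

Given $\dim V_l\ge s/2$, a node of layer $l+1$ has linear part $0$ with probability at most $\rho^{s/2}$. As $n_1\le\rho^{-s/4}$, w.h.p.\ this happens for no node beyond layer $1$, including the output node.

Put $z=(\Lambda^s,\dots,\Lambda^2,\Lambda)$, where $\Lambda\ge1$ is so large that every form has the sign of its first non-zero linear coefficient. Such a $\Lambda$ of polynomial length can be read off the forms. By induction over the layers, the forms now give the true pre-activations, and none of them is $0$. Near this point the output $y$ is therefore an affine function of the pre-activations of layer $2$. Its gradient $g$ is non-zero, because the linear part of the output node is.

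Compute from $g$ a rational $\kappa$ with $\|g\|\le\kappa\le2\|g\|$. For a node $j$ of layer $1$, let $v_j$ be the inner product of $g/\kappa$ with the vector of weights leaving $j$. The vector $g$ depends neither on the weights leaving $J$ nor on those entering layer $1$. By Lem.~\ref{lem:prob}.2 and Hoeffding's inequality, $J$ is mixed w.h.p.

Reserve $s$ free inputs, $s^2$ coin inputs and $2n_1$ offset inputs, and obtain the labels as in Thm.~\ref{thm:main}. W.h.p.\ $J$ is programmable by Lem.~\ref{lem:program}, and the weight vectors of all $n_1$ nodes on the offset inputs are linearly independent by Lem.~\ref{lem:prob}.1. Since $|v_j|\le B\sqrt{n_2}$, the vector $\ell=\sum_{j\le s}v_ja_j$ satisfies $\|\ell\|_\infty\le sB^2\sqrt{n_1}\le|J|/s^5$.

Let $\delta\in(0,1]$ be a lower bound, of polynomial length, on the absolute values of the forms at $z$. Put $\varepsilon=\delta/(4R(1+Bn_1)^L)$. Changing each output of layer $1$ by at most $2R\varepsilon$ changes the sign of no later pre-activation. Let the free inputs be $\varepsilon x$ with $x\in[-1,1]^s$, and fix all inputs other than the free and the offset inputs to $0$. Fix the offset inputs such that node $j$ of layer $1$ has the pre-activation $z_j+\varepsilon a_j\cdot x>0$ if $j\le s$, and $\varepsilon(a_j\cdot x+\beta_j^G)$ if $j\in J$. Under this simple specification,
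\[
y=y_0+\varepsilon\kappa\Bigl(\ell\cdot x+\sum_{j\in J}v_j\ReLU(a_j\cdot x+\beta_j^G)\Bigr),
\]
where $y_0$ is the value of the output form at $z$. By Lem.~\ref{lem:threshold}, the output specification $y\ge y_0+\varepsilon\kappa\eta$ is as required. \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For simple specifications, every finite set of parameter values and every output dimension falls on one of two sides. Either \reach is polynomial for all networks of all depths, by monotonicity. Or it is NP-complete, and almost every network with one hidden layer is hard by itself. Two values of opposite sign, or any two values and two outputs, already lead to the second side.

The results of Sec.~\ref{sec:random} are asymptotic. We have not tried to optimise the exponent $1/50$, and it would be interesting to know how close to $1$ it can be brought. We also leave open whether Thm.~\ref{thm:deep} extends to layers that widen or to a non-zero mean.

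Finally, the networks in these results are typical, but the specifications are not. They fix most inputs to carefully chosen values, which may be large. Our theorems thus make no claim about robustness queries around natural data points, nor about trained weights. They do show that, unless $\mathrm{NP}=\mathrm{RP}$, a polynomial running-time guarantee for a complete verifier has to rest either on the specifications or on a property that almost all networks lack.

\begin{thebibliography}{99}
\bibitem{BBC04} Bansal, N., Blum, A., Chawla, S.: Correlation clustering. Mach. Learn. \textbf{56}, 89--113 (2004)
\bibitem{BCCW26} Bournez, O., Cohen, J., Cohen, L., Wurm, A.: Fractal gadgets for neural networks: the complexity of the narrow regime. arXiv:2610.06092 (2026)
\bibitem{DV20} Daniely, A., Vardi, G.: Hardness of learning neural networks with natural weights. In: NeurIPS (2020)
\bibitem{EL22} Englert, M., Lazi\'c, R.: Adversarial reprogramming revisited. In: NeurIPS (2022). arXiv:2206.03466
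\bibitem{FGHS26} Froese, V., Grillo, M., Hertrich, C., Stargalla, M.: Parameterized hardness of zonotope containment and neural network verification. In: ICLR (2026). Extended version: arXiv:2509.22849
\bibitem{FGS25} Froese, V., Grillo, M., Skutella, M.: Complexity of injectivity and verification of ReLU neural networks. In: COLT (2025). arXiv:2405.19805
\bibitem{GJS76} Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theor. Comput. Sci. \textbf{1}, 237--267 (1976)
\bibitem{Hoe63} Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. \textbf{58}, 13--30 (1963)
\bibitem{Katz17} Katz, G., Barrett, C., Dill, D.L., Julian, K., Kochenderfer, M.J.: Reluplex: an efficient SMT solver for verifying deep neural networks. In: CAV, pp. 97--117 (2017)
\bibitem{vN51} von Neumann, J.: Various techniques used in connection with random digits. Natl. Bur. Stand. Appl. Math. Ser. \textbf{12}, 36--38 (1951)
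\bibitem{Odl88} Odlyzko, A.M.: On subspaces spanned by random selections of $\pm1$ vectors. J. Comb. Theory Ser. A \textbf{47}, 124--133 (1988)
\bibitem{SL21} S\"alzer, M., Lange, M.: Reachability is NP-complete even for the simplest neural networks. In: Reachability Problems (2021). arXiv:2108.13179
\bibitem{SL22} S\"alzer, M., Lange, M.: Reachability in simple neural networks. Fundam. Inform. \textbf{189}(3--4), 241--259 (2022)
\bibitem{Sol26} Soltanalian, M.: Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375 (2026)
\bibitem{Wil24} Williams, E., Payeur, A., Ryoo, A.H.W., Jiralerspong, T., Perich, M.G., Mazzucato, L., Lajoie, G.: Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957 (2024)
\end{thebibliography}
\end{document}
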